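# Decoding the time-dependent diffusion and the costs of a mean field game from Cauchy data under a convexity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field game (MFG) describes the equilibria of a large population by coupled backward and forward parabolic equations. We ask what can be decoded from the Cauchy data, on the whole lateral boundary, of the equilibria close to one unknown smooth equilibrium. For smooth games in any dimension, these data determine the space-time dependent diffusion matrix, the initial density and the equilibrium, up to two explicit gauges. Near the states visited by the equilibrium they also determine the Hamiltonian, with the running cost included, and the terminal cost. We assume that the diffusion metric carries a strictly convex function at each time, that the Hamiltonian satisfies a Legendre condition, and that the terminal coupling is pointwise nondegenerate. The equilibrium need not be stationary or stable, and no Taylor coefficient of the costs is given. For scalar diffusions and kinetic Hamiltonians in dimension $n\ge2$, no gauge remains.

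## 1 Introduction

### 1.1 Mathematical Setup

Mean field games were introduced in [7, 13] to model Nash equilibria among many small players. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected smooth domain, and put $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega\times(0,T)$. The value function $v$ and the density $m$ satisfy
$$
\begin{cases}
-\partial_tv-\sigma:\nabla^2v+\mathcal H(x,t,\nabla v,m)=F(x,t,v,m)&\text{in }Q,\\
\partial_tm-\nabla^2:(\sigma m)-\nabla\cdot\big(m\nabla_p\mathcal H(x,t,\nabla v,m)\big)=0&\text{in }Q,\\
v(x,T)=G(x,m(x,T)),\quad m(x,0)=f(x)&\text{in }\Omega .
\end{cases}\tag{1.1}
$$
Here $\sigma(x,t)$ is the diffusion matrix, $\mathcal H$ is the Hamiltonian, and $F,G$ are the running and terminal costs. Only $H=\mathcal H-F$ enters the system, so we call $\mathfrak G=(\sigma,H,G,f)$ a *game*. No lateral boundary condition is imposed. The measurements are
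$$
\mathcal C(\mathfrak G)=\{(v,\nabla v,m,\nabla m)|_\Gamma:\ (v,m)\text{ solves (1.1)}\}.
$$

Liu, Lo and Zhang [15] posed the problem of recovering $F$ and $G$ from these data. Their Theorem 2.9 concerns a known scalar $\sigma$ and a known Hamiltonian $\frac12\kappa|p|^2$. The costs are holomorphic in $m$ and vanish at a reference density $m_0$. The two games being compared must share a stable solution $(v_0,m_0)$, and also the coefficient $\partial_mF(x,t,m_0)$.

Under the assumptions of Section 2.1, we advance this result in three respects. First, the principal part is unknown, and it may be anisotropic and time-dependent. Second, the Hamiltonian is unknown and may be non-quadratic and non-separable, while the costs are merely smooth and are not normalized. Third, the games are not assumed to share a solution, and neither Dirichlet problem is assumed to be well posed.

### 1.2 Technical Developments and Discussion

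Identifiability for MFGs was first studied by high order linearization in [16], and unique continuation for the system was proved in [8]. Liu and Lo [14] continued [15] by recovering a stable stationary state, the running cost and a conformal factor in a quadratic Hamiltonian. There the diffusion is the Laplacian, and the running cost is time-independent and vanishes to second order at the state. The survey [20] formulates the recovery of viscosity, Hamiltonian and costs from lateral data as its Inverse Problem E. For one isotropic forward equation, time-dependent principal coefficients were recovered in [2] under a condition on the diffusivity.

The linearization of (1.1) is not causal, so we do not use exponential solutions. We show instead that the correspondence between solutions with equal Cauchy data is given by an operator $R(t)$ acting at each fixed time. It plays the role of a Gel'fand–Levitan transformation operator. We then prove a unique continuation principle for its kernel (Theorem 5.3), which forces the kernel to be supported on the graph of an isometry.

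Several ideas are borrowed. Continuation of a kernel in doubled variables is central to recent work on the anisotropic Calderón problem [1, 18], although we use none of its results. Theorem 5.3 is an analogue of Tataru's theorem [21], and its proof uses Hörmander's $L^2$ method [5]. The isometry is identified through boundary distance functions, as in [11]. Linearization at varying solutions goes back to Isakov [9]. For its use without well-posedness see [10], and for the additive gauge see [10, 12].

Our result has restrictions that the statement of [15, Theorem 2.9] does not have: infinite smoothness, the convexity condition in Definition 2.1, and condition (2.1) in place of stability. We do not know whether convexity can be removed. The proof in [15] does not settle this, since it applies unique continuation to two systems with different sources. That step fails in general. For $\sigma=\kappa=1$, $(v_0,m_0)=(0,1)$ and $w\in C_c^\infty(Q)$, the pair $(\partial_tw-\Delta w,\Delta w)$ has zero Cauchy data and solves the linearized system with a source in the first equation only.

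Section 2 states the results. Section 3 constructs solutions, and Section 4 linearizes the data. Section 5 solves the linearized problem, and Section 6 completes the proofs.

## 2 Preliminaries

### 2.1 Admissible class

Fix $0<\alpha<1$. Densities take values in $\mathbb M$, which is either $\mathbb R$ or $(0,\infty)$.

**Definition 2.1.** A game is *admissible* if:

1. $\sigma,\mathcal H,F,G,f$ are $C^\infty$ for $(x,t)\in\overline Q$, $v\in\mathbb R$, $p\in\mathbb R^n$, $m\in\mathbb M$, and $\sigma$ is symmetric positive definite;
2. $p\mapsto\nabla_p\mathcal H(x,t,p,m)$ is a diffeomorphism of $\mathbb R^n$ for all $(x,t,m)$;
3. for each $t\in[0,T]$, some smooth function on $\overline\Omega$ has positive definite Hessian in the Riemannian metric $\sigma(\cdot,t)^{-1}$.

Condition 3 always holds if $n=1$ or if $\sigma$ is independent of $x$. For scalar $\sigma$ it holds, with the function $|x-x_0|^2$, whenever $|x-x_0||\nabla\sigma|<2\sigma$ on $\overline Q$. Curvature criteria are given in [19].

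**Definition 2.2.** An *equilibrium* is a solution $S=(v,m)\in C^{2+\alpha,1+\alpha/2}(\overline Q)^2$ of (1.1) with $m(\overline Q)\subset\mathbb M$. It is *regular* if it is smooth on $\overline Q$ and, along it,
$$
2\sigma+m\,\partial_mG\,\nabla_p^2\mathcal H\quad\text{is a definite matrix on }\overline\Omega\times\{T\}.\tag{2.1}
$$

Condition (2.1) holds if $m\ge0$, $\mathcal H$ is convex in $p$ and $G$ is nondecreasing in $m$.

There are two gauges. Let $\Theta(\cdot,t)$, $0\le t\le T$, be a smooth family of diffeomorphisms of $\overline\Omega$ with $J=\det D\Theta>0$. Writing $q=D\Theta^{-\top}p$, define $\mathfrak G^\Theta$ by
$$
\begin{aligned}
\sigma^\Theta&=D\Theta^{-1}\sigma(\Theta,t)D\Theta^{-\top},\\
H^\Theta&=H(\Theta,t,v,q,m/J)+q\cdot(\partial_t\Theta+\sigma^\Theta:\nabla^2\Theta),\\
G^\Theta&=G(\Theta,m/J)|_{t=T},\qquad f^\Theta=Jf(\Theta)|_{t=0}.
\end{aligned}
$$
This game is admissible if $\mathfrak G$ is. By the chain rule and the weak form of the second equation, its equilibria are the pairs $(v\circ\Theta,J\,m\circ\Theta)$.

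Next, for $\phi\in C^\infty(\overline Q)$, define $\mathfrak G^\phi$ by keeping $\sigma,f$ and setting
$$
H^\phi=H(x,t,v+\phi,p+\nabla\phi,m)-\partial_t\phi-\sigma:\nabla^2\phi,\qquad G^\phi=G-\phi(\cdot,T).
$$
Its equilibria are the pairs $(v-\phi,m)$. Neither transformation changes the data if
$$
\Theta=\mathrm{id},\quad D\Theta=I,\quad\nabla J=0,\quad\phi=0,\quad\nabla\phi=0\qquad\text{on }\Gamma.\tag{2.2}
$$

### 2.2 Main unique identifiability results

**Theorem 2.3.** Let $\mathfrak G_1,\mathfrak G_2$ be admissible, and let $S_0=(v_0,m_0)$ be a regular equilibrium of $\mathfrak G_2$. Suppose that all equilibria of $\mathfrak G_2$ in some $C^{2+\alpha,1+\alpha/2}$-neighborhood of $S_0$ have their Cauchy data in $\mathcal C(\mathfrak G_1)$. Then there are $\Theta,\phi$ satisfying (2.2) such that the game $(\sigma,H,G,f)=(\mathfrak G_1^\Theta)^\phi$ has the following properties.

- (a) $\sigma=\sigma_2$ and $f=f_2$.
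- (b) $S_0$ is its only equilibrium with the Cauchy data of $S_0$.
- (c) $H=H_2$ near $\{(x,t,v_0,\nabla v_0,m_0):x\in\overline\Omega,\ 0<t<T\}$.
- (d) $G=G_2$ near $\{(x,m_0(x,T)):x\in\overline\Omega\}$.

For the model of [15] the gauges disappear.

**Corollary 2.4.** In Theorem 2.3, let $\sigma_i$ be scalar, $\mathcal H_i=\frac12\kappa_i(x,t)|p|^2$ and $F_i=F_i(x,t,m)$. Assume that $n\ge2$ or that $\sigma_1=\sigma_2$. Then
$$\sigma_1=\sigma_2,\qquad\kappa_1=\kappa_2,\qquad f_1=f_2,$$
and $S_0$ is an equilibrium of both games. Moreover $F_1=F_2$ near the graph of $m_0$ over $\overline\Omega\times(0,T)$, and $G_1=G_2$ near the graph of $m_0(\cdot,T)$. If the costs are analytic in $m$, they agree everywhere.

## 3 Solvability of the forward problems

We extend the coefficients and the equilibria in $x$ by a fixed Seeley extension operator. Choose thin smooth enlargements $\Omega\Subset D\Subset D_1$. By compactness of $[0,T]$, we may assume that both diffusions are positive and satisfy condition 3 on $\overline{D_1}$. We may also assume that $m_0\in\mathbb M$ and (2.1) hold there, and that $\overline D$ contains no component of $\mathbb R^n\setminus\overline\Omega$.

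An operator with smooth coefficients for $0<t<T$ is *of MFG type*, with diffusion $\sigma$, if
$$
\mathcal A=\operatorname{diag}(-1,1)\,\sigma:\nabla^2+B,
$$
where $B_{11},B_{22}$ have order at most $1$ in $x$, $B_{12}$ has order $0$, and $B_{21}$ has order at most $2$. After the two components are exchanged, $-\mathcal A^\top$ is again of MFG type.

The linearization of (1.1) at $S$ is $\partial_tU=\mathcal A[S]U$, where $U=(u,\mu)$ and
$$
\mathcal A[S]U=\begin{pmatrix}-\sigma:\nabla^2u+b\cdot\nabla u+(\partial_vH)u+(\partial_mH)\mu\\ \nabla^2:(\sigma\mu)+\nabla\cdot(\beta\mu+A\nabla u)\end{pmatrix},\tag{3.1}
$$
with $b=\nabla_pH$, $\beta=b+m\,\partial_m\nabla_pH$ and $A=m\nabla_p^2H$.

Applying local scalar parabolic estimates [4] to the first equation and then to the second gains one derivative in each component. Iterating gives local estimates of all orders, for these linear systems and for classical solutions of (1.1). They hold in the interior, and up to $\Gamma$ when the Dirichlet data are smooth. We refer to this as *parabolic regularity*.

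### 3.1 Estimates uniform in the growth rate

Throughout, $I'\Subset I\Subset(0,T)$ are intervals.

**Lemma 3.1.** Let $D'$ be $\Omega$ or $D_1$, and let $\mathcal A$ be of MFG type on $\overline{D'}$ with diffusion $\sigma_1$ or $\sigma_2$. If $W$ is smooth and $W=\nabla W=0$ on $\partial D'\times I$, then for every $\gamma\in\mathbb R$,
$$
\|W\|_{L^2(I';H^2\times H^1)}\le C\|(\partial_t+\gamma-\mathcal A)W\|_{L^2(I;H^1\times L^2)}.
$$
The constant is independent of $\gamma$, and uniform for $B$ with coefficients in a bounded subset of $C^\infty$.

*Proof.* By a covering argument, we may assume that one function $\psi_1$ is strictly convex for all $t\in\overline I$. Put $\psi_2=e^{\lambda(x_1+c_0)}$, where $x_1+c_0\ge0$ on $D'$. For large $\tau$, let $\psi=\psi_1$ if $|\gamma|\ge\tau^2$, and $\psi=\psi_2$ otherwise.

Let $w$ be scalar, zero on $\partial D'$, and compactly supported in $I$. Put $z=e^{\tau\psi}w$, $Y=\sigma\nabla\psi$ and $N(z)=\|\nabla z\|^2+\tau^2\|z\|^2$. The conjugate of $\pm(\partial_t+\gamma)-\nabla\cdot\sigma\nabla$ is $\mathsf S+\mathsf A$, where
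$$
\mathsf S=\pm\gamma-\nabla\cdot\sigma\nabla-\tau^2Y\cdot\nabla\psi,\qquad \mathsf A=\pm\partial_t+\tau(2Y\cdot\nabla+\nabla\cdot Y).
$$
Since $(z,\mathsf Az)=0$, the number $\gamma$ drops out of $(\mathsf Sz,\mathsf Az)$. Integration by parts gives
$$
\begin{aligned}
2(\mathsf Sz,\mathsf Az)\ge{}&4\int\big[\tau\operatorname{Hess}\psi(\sigma\nabla z,\sigma\nabla z)+\tau^3\operatorname{Hess}\psi(Y,Y)z^2\big]\\
&-CN(z)-C\tau\|\partial_\nu z\|^2_{\partial D'\times I}.
\end{aligned}\tag{3.2}
$$
Also, for smooth $k(x)$,
$$
(\mathsf Sz,kz)=\int k\big[\sigma\nabla z\cdot\nabla z+(\pm\gamma-\tau^2Y\cdot\nabla\psi)z^2\big]+O(\tau^{-1}N(z)).\tag{3.3}
$$

If $|\gamma|\ge\tau^2$, the integral in (3.2) controls $\tau\|\nabla z\|^2+\tau^3\||\nabla\psi|z\|^2$. Together with $\|\mathsf Sz\|^2$, it then controls $\tau^3\|z\|^2$, by (3.3) with $k=1$.

If $|\gamma|<\tau^2$ and $\lambda$ is large, that integral is at least
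$$c\tau^3\lambda^4\int\psi^3z^2-C\tau\lambda\int\psi|\nabla z|^2.$$
By (3.3) with $k=\psi$, the quantity $\tau\lambda\int\psi|\nabla z|^2$ is at most $C\tau^3\lambda^3\int\psi^3z^2+C_\lambda(\tau\|\mathsf Sz\|\|z\|+N(z))$. We fix $\lambda$ large. In both cases we obtain, for large $\tau$,
$$
\tau N(z)\le C\|e^{\tau\psi}(\partial_t+\gamma\pm\sigma:\nabla^2)w\|^2+C\tau\|\partial_\nu z\|^2_{\partial D'\times I}.\tag{3.4}
$$

Now let $W=(u,\mu)$ and $g=(\partial_t+\gamma-\mathcal A)W$, and let $\|g\|$ be the norm in the statement. The vector $\mathbf w=(u,\nabla u,\mu)$ solves a system with diagonal principal part and first order coupling, and vanishes on $\partial D'$. There $\nabla^2u=(\nu\otimes\nu)g_1/(\sigma\nu\cdot\nu)$, so its normal derivative is controlled by $\|g\|$. For a Lipschitz cutoff $0\le\theta(t)\le1$, (3.4) therefore gives
$$
\tau^{1/2}\|e^{\tau\psi}\theta\nabla\mathbf w\|+\tau^{3/2}\|e^{\tau\psi}\theta\mathbf w\|\le C\|e^{\tau\psi}\theta'\mathbf w\|+e^{C\tau}\|g\|.
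$$

We remove the cutoff by telescoping, as in [17]. Let $I_0=I'$, let $I_{j+1}$ be the $\delta_j$-neighborhood of $I_j$, and put $a_j=\|\mathbf w\|_{L^2(I_j;H^1)}$. Take $\tau=\tau_j=2^j\tau_0$ and
$$\theta=\big(e^{-\tau^{5/4}\operatorname{dist}(t,I_j)}-e^{-\tau^{5/4}\delta_j}\big)_+.$$
The part $\tau^{5/4}\theta$ of $|\theta'|$ is absorbed, which leaves
$$a_j\le e^{C_1\tau_j}\big(\|g\|+e^{-\tau_j^{5/4}\delta_j}a_{j+1}\big).$$
Choose $\delta_j=3C_1\tau_j^{-1/4}$, with $\tau_0$ so large that $\bigcup I_j\Subset I$. Then $b_j=e^{-2C_1\tau_j}a_j$ satisfies $b_j\le e^{-C_1\tau_j}\|g\|+b_{j+1}$ and $b_j\to0$. Summing proves the lemma. ∎

Put
$$X^l(D)=L^2(0,T;H^{l+2}(D))\cap H^1(0,T;H^l(D))\subset C([0,T];H^{l+1}(D)).$$
In the next two lemmas $\mathcal A$ is of MFG type on $\overline{D_1}$ with diffusion $\sigma_2$, and $P=\partial_t-\mathcal A$.

**Lemma 3.2.** There are linear operators $E_\gamma$ with the following property. If $g$ vanishes for $t\notin I'$, then $E_\gamma g$ vanishes for $t\notin I$, solves $(P+\gamma)E_\gamma g=g$ in $D\times(0,T)$, and satisfies
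$$\|E_\gamma g\|_{X^l(D)}\le C_l\langle\gamma\rangle^{N_l}\|g\|_{L^2(I';H^l(D))}\qquad(l\ge0).$$

*Proof.* Extend $g$ to $D_1$. By Lemma 3.1, the functional $(P+\gamma)^\top w\mapsto\int g\cdot w$, for $w\in C_c^\infty(D_1\times(0,T))$, is bounded in the norm of $L^2(I;H_0^1(D_1))$, uniformly in $\gamma$. Its extension of minimal norm is a solution in $L^2(I;H^{-1}(D_1))$. Apply interior parabolic regularity, treating the term with $\gamma$ as a source. Each step costs a factor $\langle\gamma\rangle$. ∎

Let $\mathcal K$ be the space of smooth solutions of $PU=0$ on $\overline D\times(0,T)$ that vanish near $t=0$ and $t=T$.

Let $\Phi$ be smooth, supported in $\overline D\times I'$, and such that $P\Phi$ vanishes to infinite order at $t=t_0\in I'$. For integers $k\ge1$ define the smooth functions
$$
Y_{\pm k}=e^{\pm k(t-t_0)}E_{\pm k}\big(e^{-k|t-t_0|}1_{\{\pm(t-t_0)>0\}}P\Phi\big),\qquad U_k=\Phi-Y_k-Y_{-k}\in\mathcal K.
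$$

**Lemma 3.3.** For each $l$ there is $N$ such that
$$
\|e^{\mp k(t-t_0)}Y_{\pm k}\|_{X^l(D)}\le Ck^{-3}\|\Phi\|_{C^N}.\tag{3.5}
$$
Hence $U_k(t)-\Phi(t)=O(k^{-3})$ in $C^\infty(\overline D)$ for $|t-t_0|\le1/k$. The set $\{U(t_0):U\in\mathcal K\}$ is dense in $C^\infty(\overline D)^2$.

*Proof.* Taylor's formula gives $\|P\Phi(t)\|_{H^l}\le C|t-t_0|^{N_l+3}\|\Phi\|_{C^N}$, so (3.5) follows from Lemma 3.2. By Borel's lemma, $\Phi(t_0)$ can be prescribed arbitrarily. ∎

### 3.2 Families of equilibria

Fix an integer $l>n/2+7$, and consider the Fréchet space $\mathcal X=X^l(\Omega)\cap C^\infty(\overline\Omega\times(0,T))$. Let $\mathcal S$ be the set of equilibria $S\in\mathcal X$ of $\mathfrak G_2$ with $\|S-S_0\|_{X^l}<\delta$.

The equations express two time derivatives through space derivatives. So for small $\delta$, the set $\mathcal S$ lies in a small ball about $S_0$ in $C^2([0,T];C^4(\overline\Omega))$, and the hypothesis of Theorem 2.3 applies to it. It is locally closed in $\mathcal X$, hence a Baire space. We write $\mathcal K(S)$ for the space $\mathcal K$ of the operator $\mathcal A_2[S]$.

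**Proposition 3.4.** Let $\delta$ be small.

- (a) For $S\in\mathcal S$ and $U^1,\dots,U^d\in\mathcal K(S)$ there is a family $S(a)\in\mathcal S$, defined for small $a\in\mathbb R^d$ and $C^1$ into $\mathcal X$, with $S(0)=S$ and $\partial_{a_i}S(0)=U^i$.
- (b) There is a $C^1$ curve in $\mathcal S$ through $S_0$ whose derivative $(u,\mu)$ at $S_0$ has $\mu(\cdot,T)>0$ on $\overline\Omega$.

*Proof.* Let $\mathcal N$ send $S\in X^l(D)^2$ to the residuals of the two equations, together with $m(0)$ and $v(T)-G_2(\cdot,m(T))$. Since $H^l$ is an algebra, $\mathcal N$ is smooth near $S_0$, with values in $L^2(0,T;H^l)^2\times(H^{l+1})^2$.

We claim that $\mathcal N'(S_0)$ is onto. By the trace theorem it suffices to solve $PU=g$ with $\mu(0)=0$ and $u(T)=G'\mu(T)$, where $P=\partial_t-\mathcal A_2[S_0]$ and $G'=\partial_mG_2$. Extend the coefficients to $\mathbb R^n$, constant near infinity and with $\sigma=\sigma_2$ positive. Let $\Xi(t)$ be the order zero pseudodifferential operator with symbol
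$$
\frac{A\xi\cdot\xi+\lambda^2A_{11}}{2(\sigma\xi\cdot\xi+\lambda^2\sigma_{11})}.
$$
In the unknowns $u$ and $\tilde\mu=\mu+\Xi u$, the system becomes a backward and a forward heat equation coupled by operators of order at most one.

By (2.1), the symbol of $1+G'\Xi(T)$ has a fixed sign $\pm$ and is bounded away from zero over $\overline{D_1}$. Take $\chi\in C_c^\infty(D_1;[0,1])$ with $\chi=1$ on $D$. Then $\Xi_1=\chi(1+G'\Xi(T))\pm(1-\chi)$ is elliptic with parameter $\lambda$, so it is invertible on $H^{l+1}(\mathbb R^n)$ for large $\lambda$. Consider the end conditions
$$
\begin{aligned}
&u(\epsilon)=0,\quad\tilde\mu(0)=\Xi u(0)&&\text{on }(0,\epsilon),\\
&\tilde\mu(T-\epsilon)=0,\quad u(T)=\Xi_1^{-1}G'\tilde\mu(T)&&\text{on }(T-\epsilon,T).
\end{aligned}
$$
Without the lower order terms, each problem is solved one equation at a time. Those terms have norm $O(\epsilon^{1/2})$ from $C_tH^{l+1}$ to $L^2_tH^l$, so a Neumann series solves both problems for small $\epsilon$. Cut these solutions off in time, and remove the remaining error with $E_0$. This proves the claim.

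Surjectivity is an open condition, so it holds at every $S\in\mathcal S$ if $\delta$ is small. The level set $\{\mathcal N=\mathcal N(S)\}$ is then a manifold near $S$, with tangent space $\ker\mathcal N'(S)\supset\mathcal K(S)$. Its elements restrict to equilibria in $Q$. Interior parabolic regularity in $D$ bounds a finite-dimensional family, and its parameter derivatives, in $C^\infty(\overline\Omega\times(0,T))$. By interpolation the family is $C^1$ into $\mathcal X$. This proves (a).

For (b), take a smooth $\Phi$ that vanishes near $t=0$ and has $\Phi(T)=(G',1)$. Solve $PU'=1_{\{t>T-\epsilon\}}P\Phi$ with the homogeneous end conditions and $\|U'\|_{X^l}=O(\epsilon^{1/2})$. Then
$$\Phi-U'-E_0(1_{\{t<T-\epsilon\}}P\Phi)$$
lies in $\ker\mathcal N'(S_0)$ and has $\mu(T)=1+O(\epsilon^{1/2})$. ∎

By Lemma 3.3, for any $(x,t)\in\overline\Omega\times(0,T)$ the family in (a) can be chosen so that
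$$
a\mapsto(v,\nabla v,m)(x,t;a)\quad\text{is a local diffeomorphism of }\mathbb R^{n+2}.\tag{3.6}
$$

## 4 Linearization

Each $S\in\mathcal S$ has a *partner* $\hat S=(\hat v,\hat m)$, that is, an equilibrium of $\mathfrak G_1$ with the same Cauchy data. It is smooth on $\overline\Omega\times(0,T)$ by parabolic regularity. The difference of two equilibria solves a system of MFG type, obtained by averaging (3.1) along the segment joining them. So the partner is unique, by Lemma 3.1.

No bound on partners has been assumed. Let $\mathbb M_j$ be compact intervals exhausting $\mathbb M$, and set
$$\mathcal S_j=\{S\in\mathcal S:\ \|\hat S\|_{C^{2+\alpha,1+\alpha/2}}\le j,\ \hat m(\overline Q)\subset\mathbb M_j\}.$$
These sets cover $\mathcal S$, and they are closed by the Arzelà–Ascoli theorem. Call $S$ *tame* if it is interior to some $\mathcal S_j$. By Baire's theorem, the tame equilibria form a dense open subset of $\mathcal S$. A finite version of this argument appears in [20].

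**Lemma 4.1.** Let $S^\epsilon$ be a $C^1$ curve in $\mathcal S$ through a tame $S$, with derivative $U$ at $\epsilon=0$. Then $\hat S^\epsilon$ is differentiable at $0$ in $C^\infty(\overline\Omega\times(0,T))$. Its derivative $\hat U$ is the unique smooth solution of $\partial_t\hat U=\mathcal A_1[\hat S]\hat U$ with the Cauchy data of $U$.

*Proof.* By tameness and parabolic regularity, the $\hat S^\epsilon$ are bounded in $C^\infty(\overline\Omega\times(0,T))$. Let $U^\epsilon,\hat U^\epsilon$ be the difference quotients. Then $\partial_t\hat U^\epsilon=\mathcal A^\epsilon\hat U^\epsilon$, where the averaged operators $\mathcal A^\epsilon$ have coefficients bounded in $C^\infty$.

The difference $\hat U^\epsilon-U^\epsilon$ has zero Cauchy data, and its image under $\partial_t-\mathcal A^\epsilon$ is bounded in $C^\infty$. Lemma 3.1 and parabolic regularity bound it in $C^\infty$. Thus $\hat S^\epsilon\to\hat S$, and every limit point of $\hat U^\epsilon$ solves the stated problem. That solution is unique by Lemma 3.1. ∎

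## 5 The linearized MFG

**Theorem 5.1.** Let $\mathcal A_1,\mathcal A_2$ be of MFG type on $\overline{D_1}$, with diffusions $\sigma_1,\sigma_2$, and let $\mathcal K$ be defined by $\mathcal A_2$. Suppose that for every $U\in\mathcal K$ there is a smooth solution of $\partial_t\hat U=\mathcal A_1\hat U$ on $\overline\Omega\times(0,T)$ with the Cauchy data of $U$ on $\Gamma$.

Then there is a unique smooth family of diffeomorphisms $\Theta(\cdot,t)$ of $\overline\Omega$, $0\le t\le T$, that fixes $\partial\Omega$ pointwise and satisfies $\sigma_2=\sigma_1^\Theta$. There is also a smooth lower triangular matrix $M$ on $\overline\Omega\times(0,T)$ such that
$$\hat U\circ\Theta=MU\qquad\text{for all }U\in\mathcal K.$$
On $\Gamma$ one has $D\Theta=I$, $M=I$ and $\nabla M=0$.

### 5.1 Transfer at a fixed time

The commutator $[1_\Omega,\mathcal A_1]$ sees only Cauchy data, so
$$
(\partial_t-\mathcal A_1)(1_\Omega\hat U)=[1_\Omega,\mathcal A_1]U.\tag{5.1}
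$$

**Lemma 5.2.** There are continuous operators $R(t):C^\infty(\overline D)^2\to H^{-2}(\mathbb R^n)^2$ with $R(t)U(t)=1_\Omega\hat U(t)$ for $U\in\mathcal K$. Their kernels $R(x,z,t)$ are supported in $\overline\Omega\times\overline D$ and, locally in $t$, are $C^1$ with values in some $H^{-N}(\mathbb R^{2n})$. They satisfy
$$
\partial_tR=\mathcal A_1R-R\mathcal A_2+[1_\Omega,\mathcal A_1].\tag{5.2}
$$

*Proof.* By Lemma 3.1 the map $U\mapsto\hat U$ is well defined and linear. Apply that lemma to $e^{-\gamma(t-t_0)}(\hat U-U)$, and use (5.1) to bound the time derivative. This gives, for $t_0\in I'$ and every $\gamma$,
$$
\|1_\Omega\hat U(t_0)\|_{H^{-2}}\le C\langle\gamma\rangle\|e^{-\gamma(t-t_0)}U\|_{L^2(I;H^3(\Omega))}.\tag{5.3}
$$

Fix $U\in\mathcal K$, and take $N$ from (3.5) with $l=1$. Let $U^{[N]}$ be the Taylor polynomial of $U$ in $t-t_0$ of degree $N$. Its coefficients are differential operators applied to $U(t_0)$. Let $\chi\in C_c^\infty(I')$ equal $1$ near $t_0$, and let $\chi_1\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Put
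$$\Phi=\chi U^{[N]}+\chi_1\big((t-t_0)/\epsilon\big)(U-U^{[N]}).$$
Then $\Phi=U$ near $t_0$ and $\|\Phi\|_{C^N}\le C\|U(t_0)\|_{C^{3N}}+O(\epsilon)$. With $\Phi^\pm=1_{\{\pm(t-t_0)>0\}}(U-\Phi)$ and the functions of Lemma 3.3,
$$
U=U_1+\sum_\pm\Big[\sum_{k=1}^{K-1}(Y_{\pm k}-Y_{\pm(k+1)})+(Y_{\pm K}+\Phi^\pm)\Big].
$$
The term $U_1$ and each term in parentheses belong to $\mathcal K$. Apply (5.3) to them with $\gamma=0$, $\pm k$ and $\pm K$, respectively. By (3.5), the $k$-th term contributes at most $Ck^{-2}\|\Phi\|_{C^N}$. The last terms contribute $o(1)$ as $K\to\infty$, because $\Phi^\pm$ vanish near $t_0$. Letting $K\to\infty$ and then $\epsilon\to0$, we obtain
$$\|1_\Omega\hat U(t_0)\|_{H^{-2}}\le C\|U(t_0)\|_{C^{3N}(\overline D)},$$
locally uniformly in $t_0$. By the density in Lemma 3.3, this defines $R(t_0)$.

Now let $V\in C^\infty(\overline D)^2$, and take $\Phi$ as in Lemma 3.3 with $\Phi(t_0)=V$. Integrate (5.1) for $U_k$, with $k=\lfloor|t-t_0|^{-1}\rfloor$. In $H^{-4}$ this gives
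$$
R(t)\Phi(t)-R(t_0)V=\int_{t_0}^t\big(\mathcal A_1R+[1_\Omega,\mathcal A_1]\big)\Phi\,ds+O(|t-t_0|^3).
$$
Here $\Phi(t)=V+(t-t_0)\mathcal A_2(t_0)V+O(|t-t_0|^2)$. It follows first that $R(t)V$ is continuous in $H^{-4}$. It then follows that $R(t)V$ is differentiable in $H^{-6}$, with the continuous derivative (5.2).

The Fourier transforms of the kernels of $R$ and $\partial_tR$ are continuous in $t$ and polynomially bounded. This gives the stated regularity. ∎

### 5.2 Unique continuation principle

The following result is local and needs no convexity condition.

**Theorem 5.3.** Let $\mathcal B_1,\mathcal B_2$ be of MFG type with diffusions $\sigma_1,\sigma_2$. Let them act in the variables $x$ and $z$, on the first and second factors of $\mathbb R^2\otimes\mathbb R^2$, and put $L=\partial_t-\mathcal B_1-\mathcal B_2$. Suppose that $R\in C^1_tH^{-N}$ satisfies $L^\top R=0$ near a point $q\in\operatorname{supp}R$. If $\psi(x,z,t)$ is smooth and $\psi|_{\operatorname{supp}R}$ has a local maximum at $q$, then
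$$\sigma_1\nabla_x\psi\cdot\nabla_x\psi=\sigma_2\nabla_z\psi\cdot\nabla_z\psi\qquad\text{at }q.$$

*Proof.* Suppose not. After affine changes of variables, $q=0$ and $\sigma_1(0)=\sigma_2(0)=I$. The spatial linear part of $\psi$ is then
$$\ell=\xi\cdot x+\zeta\cdot z,\qquad|\xi|\ne|\zeta|.$$
Given any $\rho>0$, a parabolic dilation arranges that
$$
\|\sigma_j-I\|_{C^1}\le\rho,\qquad\operatorname{supp}R\subset\{\ell\le\rho\}\qquad\text{on }\{|x|,|z|,|t|\le3\},\tag{5.4}
$$
with $\ell$ and $N$ unchanged. We show that $R(\cdot,\cdot,0)=0$ on $B_\rho\times B_r$ for suitable $\rho,r>0$, where $B_r$ is the ball of radius $r$ about $0$. The same argument applies at every time $|t|<1$, which contradicts $q\in\operatorname{supp}R$.

*Step 1: two time variables.* For small $h>0$ put
$$y_1=(x,t_1)=(x,t/h),\qquad y_2=(z,t_2)=(z,s/h),\qquad y=(y_1,y_2).$$
Conjugate $h^2(\partial_t-\mathcal B_1)$ and $h^2(\partial_s-\mathcal B_2)$ by $\operatorname{diag}(1,h)$. On $\{|y_j|<1\}$ they become
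$$
\mathcal P_j=h\partial_{t_j}+\operatorname{diag}(1,-1)\,h^2(I+e_j):\nabla^2+h\mathcal R_j .
$$
Here $e_j=\sigma_j-I$, and $\mathcal R_j$ is a matrix of polynomials of degree at most two in $h\nabla$, with coefficients bounded in $C^\infty$ uniformly in $h$. Cut off $e_j$ and $\mathcal R_j$ between $|y_j|=1$ and $|y_j|=2$. Then $\mathcal P_1,\mathcal P_2$ are globally defined and commute. The conjugation changes norms only by powers of $h$, and we suppress it in Steps 3 and 4.

Take $\omega\in C_c^\infty(B_2;[0,1])$ with $\omega=1$ on $B_1$. For $i=2,3$ define
$$
\varphi_i(y)=\ell+\eta\big(\langle\ell\rangle+\langle t_1-t_2\rangle-2\big)+\epsilon|y|^2(1-i\,\omega(y)),\qquad\varphi_i^0(y_2)=\varphi_i(0,y_2),
$$
where $\langle a\rangle=(1+a^2)^{1/2}$. The parameters $\eta,\epsilon,\rho,h$ are chosen small, in this order. We claim:

- **(A)** For $i=2,3$, $\mathcal P_2$ has a linear right inverse of norm $O(h^{-1/2})$ on $e^{\varphi_i^0/h}L^2(\mathbb R^{n+1})$.
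- **(B)** If $g\in e^{\varphi_2/h}L^2(\mathbb R^{2n+2})$ and $\mathcal P_2g=0$, then the equations $\mathcal P_1\Psi=g$, $\mathcal P_2\Psi=0$ have a solution in that space with $\|\Psi\|\le Ch^{-1/2}\|g\|$.

*Step 2: proof of (A) and (B).* Let $\varphi=\varphi_2$ and $\mathsf P_j=e^{-\varphi/h}\mathcal P_je^{\varphi/h}$. For real test functions $w=(w_1,w_2)$, expanding the squares gives
$$
\begin{aligned}
\mathcal Q(w)&:=\|\mathsf P_1w_2-\mathsf P_2w_1\|^2+\|\mathsf P_1^*w_1+\mathsf P_2^*w_2\|^2\\
&=\sum_{j,k}\|\mathsf P_jw_k\|^2+\sum_{j,k}([\mathsf P_k,\mathsf P_j^*]w_j,w_k).
\end{aligned}\tag{5.5}
$$

First omit the terms $h\mathcal R_j$. The components then decouple, and we may take the scalar operators
$$\mathsf P_j=D_{t_j}+\varepsilon_j(I+e_j):D_jD_j,\qquad\varepsilon_j=\pm1.$$
Here $D_a=h\partial_a+\partial_a\varphi$, and $D_1,D_2$ collect the $x$- and $z$-components. Put
$$
Vw=(2\varepsilon_1D_1^*w_1,\ w_1,\ 2\varepsilon_2D_2^*w_2,\ w_2),\qquad\mathcal E=\sum_{j,k}\|\mathsf P_jw_k\|^2+\|Vw\|^2 .
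$$
On $\{|y_j|\le4\}$ the gradient $\nabla_{y_j}\varphi$ is bounded, uniformly in the other variable. Maximal regularity for the heat equation therefore gives, for spatial derivatives in the $j$-th variable,
$$
\|(h\nabla)^\nu w_k\|_{L^2(|y_j|\le3)}\le C(\|\mathsf P_jw_k\|+\|w_k\|),\qquad|\nu|\le2.\tag{5.6}
$$

All derivatives of $\varphi$ of order at least two are bounded. From $[D_a,D_b^*]=2h\varphi_{ab}$ we get
$$
\begin{aligned}
{}[D_a,D_b^{*2}]&=4h\varphi_{ab}D_b^*+O(h^2),\\
[D_a^2,D_b^{*2}]&=8hD_a\varphi_{ab}D_b^*+h^2\big(D_aO(1)+O(1)D_b^*+O(1)\big).
\end{aligned}
$$
The commutators that involve $e_j$ carry a factor $O(\rho h)+O(h^2)$ and are supported in $|y_j|\le2$. For $j=k$ they have spatial order at most three, and are estimated by (5.6) after one integration by parts. For $j\ne k$ they are bilinear in $Vw$. Hence
$$
\sum_{j,k}([\mathsf P_k,\mathsf P_j^*]w_j,w_k)=2h\int\varphi''(Vw,Vw)+\big(O(\rho h)+O(h^2)\big)\mathcal E.\tag{5.7}
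$$

Take $\omega_1\in C_c^\infty(B_3;[0,1])$ with $\omega_1=1$ on $B_2$, and put $Z=\varepsilon_1\xi\cdot D_1^*w_1+\varepsilon_2\zeta\cdot D_2^*w_2$. The definition of $\varphi$ gives
$$
\varphi''(Vw,Vw)\ge2\epsilon|Vw|^2+c\eta\,\omega_1^2\big(Z^2+(w_1-w_2)^2\big)-C\epsilon\,\omega_1^2|Vw|^2.\tag{5.8}
$$
We now control the last term. Pairing $\mathsf P_jw_j$ with $\omega_1^2w_j$ yields
$$
\|\omega_1Vw\|^2\le C\|\omega_1w\|^2+C\mathcal E_0,\qquad\mathcal E_0=\sum_j\|\mathsf P_jw_j\|^2+h\|w\|^2.\tag{5.9}
$$
On $B_3$ we have $\nabla\varphi=\nabla\ell+O(\eta)$. Integration by parts thus gives
$$
\begin{aligned}
(Z,\omega_1^2w_1)={}&(\varepsilon_1|\xi|^2+\varepsilon_2|\zeta|^2)\|\omega_1w_1\|^2\\
&+O\big(\|\omega_1(w_1-w_2)\|\|\omega_1Vw\|+\eta\|\omega_1w\|^2+h\|w\|^2\big).
\end{aligned}
$$
The leading coefficient is nonzero for every choice of signs, because $|\xi|\ne|\zeta|$. For small $\eta$, combining this with (5.9) gives
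$$\|\omega_1Vw\|^2\le C\big(\|\omega_1Z\|^2+\|\omega_1(w_1-w_2)\|^2+\mathcal E_0\big).$$

Insert this in (5.8) with $\epsilon\ll\eta$, and use (5.5) and (5.7) with $\rho\ll\epsilon$. For small $h$ we obtain $\mathcal Q(w)\ge\epsilon h\,\mathcal E$. By (5.6), restoring the terms $h\mathcal R_j$ changes $\mathcal Q^{1/2}$ by $O(h)\mathcal E^{1/2}$. So, for the full operators,
$$
\mathcal Q(w)\ge ch\|w\|^2.\tag{5.10}
$$

This estimate extends to every $w\in L^2$ with $\mathcal Q(w)<\infty$. Indeed, fix $h$ and give time derivatives order two. The principal symbol of the square system in $\mathcal Q$ is invertible. Without the small terms $h\mathcal R_j$, its singular values are $(|p_1|^2+|p_2|^2)^{1/2}$, where $p_j$ are the two heat symbols. So $w$ has two space derivatives and one time derivative in $L^2_{\rm loc}$.

Where $|y|\sim K$, the first and zeroth order coefficients are $O(K)$ and $O(K^2)$. Interior estimates at parabolic scale $1/K$ show that the $L^2$ norm of $\nabla_{x,z}w$ on that region is $o(K)$. Hence the commutators with $\omega(y/K)$ tend to zero. Cutting off and mollifying gives the extension.

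Let $d_0\Psi=(\mathsf P_1\Psi,\mathsf P_2\Psi)$ and $d_1w=\mathsf P_1w_2-\mathsf P_2w_1$, with maximal domains, so that $d_1d_0=0$. If $\mathbf g\in\ker d_1$, then (5.10) gives
$$|(\mathbf g,w)|\le Ch^{-1/2}\|\mathbf g\|\|d_0^*w\|\qquad\text{for }w\in\operatorname{Dom}d_0^*\cap\ker d_1.$$
Both sides vanish for $w\perp\ker d_1$. The Hahn–Banach theorem now gives (B), with $\mathbf g=(e^{-\varphi/h}g,0)$.

For (A), repeat the calculation with the single variable $y_2$ and the weight $\varphi_i^0$. In (5.8) the term $(w_1-w_2)^2$ becomes $w_2^2$, so (5.9) suffices. We obtain $\|\mathsf P_2^*w_2\|^2\ge ch\|w_2\|^2$, which gives (A).

*Step 3: exponential smallness.* On cubes of side $h$ in a bounded region, the weights vary by bounded factors. Interior parabolic estimates therefore turn weighted $L^2$ bounds into weighted pointwise bounds on derivatives, at the cost of powers of $h$. For functions of both $y_1$ and $y_2$, we apply them in each variable separately. Below, $N'$ depends only on $N$ and $n$, and the constants in the exponents do not depend on $\rho$.

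Let $\chi_0$ be a cutoff equal to $1$ on $[-\frac18,\frac18]$ and supported in $(-\frac14,\frac14)$. Fix $\theta\in C_c^\infty(B_\rho;\mathbb R^2)$, and define
$$\Lambda_t(u)=\langle R(\cdot,\cdot,t),\ \theta(x)\otimes\chi_0(|z|)u(z)\rangle.$$
By (5.4), $\varphi_i^0\le C\rho$ for $z$ near $\operatorname{supp}\Lambda_t$ and $|t_2|\le\rho$. We claim that there is $c_0>0$, independent of small $\rho$, such that
$$
\mathcal P_2U=0\text{ in }B_1\quad\Longrightarrow\quad|\Lambda_0(U(\cdot,0))|\le Ce^{-c_0/h}\|e^{-\varphi_3^0/h}U\|_{L^2(B_1)}.\tag{5.11}
$$

Normalize the last norm to $1$. On $B_1$ we have $\varphi_3^0=\varphi_2^0-\epsilon|y_2|^2$. Cut off $U$ between the radii $\frac12$ and $\frac34$, and correct the error by (A). This gives a global solution $\tilde U$, bounded in $e^{\varphi_2^0/h}L^2$, such that $\tilde U-U$ has weighted norm $O(e^{-\epsilon/(5h)})$ on $B_{1/2}$. It therefore suffices to estimate $\Lambda_0(\tilde U(\cdot,0))$.

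Let $\theta_\delta(t_1)$ be a mollifier of width $\delta\le\rho$, and let $g=\theta(x)\theta_\delta(t_1)\otimes\tilde U(y_2)$. Since $|\varphi_2-\varphi_2^0|\le C\rho$ on its support, (B) gives $\Psi$ with $\mathcal P_1\Psi=g$ and $\mathcal P_2\Psi=0$. On $B_{3/4}$, the derivatives of $\Psi$ up to order $N+2$ are
$$O\big((h\delta)^{-N'}e^{(\varphi_2+C\rho)/h}\big).$$

Restrict to $s=t$, where $h^2L\Psi=g$, and put $\chi=\chi_0(|x|)\chi_0(|z|)\chi_0(t_1)$. From $\langle R,L(\chi\Psi)\rangle=0$ we get
$$\langle R,\chi g\rangle=-h^2\langle R,[L,\chi]\Psi\rangle.$$
On $\operatorname{supp}d\chi\cap\{\ell\le2\rho\}$ we have $\frac18\le|y|\le\frac12$, and so $\varphi_2\le4\rho-\epsilon/64\le-\epsilon/100$.

Consequently, the $\theta_\delta$-average of the function $t_1\mapsto\Lambda_{ht_1}(\tilde U(\cdot,t_1))$ is $O((h\delta)^{-N'}e^{(C\rho-\epsilon/100)/h})$. The derivative of this function is $O(h^{-N'}e^{C\rho/h})$ for $|t_1|\le\rho$. Thus
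$$|\Lambda_0(\tilde U(\cdot,0))|\le Ch^{-N'}e^{C\rho/h}\big(\delta+\delta^{-N'}e^{-\epsilon/(100h)}\big).$$
Take $3c_0=\epsilon/(100(N'+1))$, $\delta=e^{-3c_0/h}$ and $C\rho\le c_0$. This proves (5.11).

*Step 4: conclusion.* Since $\epsilon\ll\eta$, there is $0<r<\frac18$ such that $\varphi_3^0\ge-c_0/2$ on $B_r\times\mathbb R$. Return to the variables $(z,s)$, take $h=1/j$, and put $\mathcal W_j=\{|(z,js)|<1\}$.

For $g\in C_c^\infty(B_r\times(-1,1))^2$, statement (A) gives solutions $Z_jg$ of $(\partial_s-\mathcal B_2)Z_jg=g$ in $\mathcal W_j$. They are linear in $g$, and their norms with the weight $e^{-j\varphi_3^0(z,js)}$ are at most $Cj^Ce^{c_0j/2}\|g\|_{L^2}$.

The weights for $j$ and $j+1$ are comparable on $\mathcal W_{j+1}$. Applying (5.11) to $Z_{j+1}g-Z_jg$ shows that
$$K(g)=\lim_{j\to\infty}\Lambda_0\big(Z_jg(\cdot,0)\big)$$
exists and defines a distribution.

If $g$ vanishes near $s=0$, then (5.11) applies to $Z_jg$ itself for large $j$, so $K(g)=0$. If $g=(\partial_s-\mathcal B_2)w$ for a test function $w$, then (5.11) applies to $Z_jg-w$, so $K(g)=\Lambda_0(w(\cdot,0))$. Hence
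$$\operatorname{supp}K\subset\{s=0\},\qquad(\partial_s-\mathcal B_2)^\top K=\Lambda_0\otimes\delta_0(s).$$

Locally $K=\sum_{i\le k}K_i\otimes\delta_0^{(i)}$. The coefficient of $\delta_0^{(k+1)}$ in the last equation gives $K_k=0$. By induction $K=0$, so $\Lambda_0=0$ on $B_r$. Since $\theta$ was arbitrary, $R(\cdot,\cdot,0)=0$ on $B_\rho\times B_r$. ∎

### 5.3 Proof of Theorem 5.1

Let $R$ be given by Lemma 5.2. Fix $t\in(0,T)$, and put
$$\mathcal Z=\{(x,z):(x,z,t)\in\operatorname{supp}R\},\qquad\mathcal Z_0=\{(y,y):y\in\partial\Omega\}.$$
Away from $\mathcal Z_0$, equation (5.2) says that $L^\top R=0$, with $\mathcal B_1=-\mathcal A_1^\top$ and $\mathcal B_2=\mathcal A_2$.

The conclusion of Theorem 5.3 also holds at a local maximum $X_0\notin\mathcal Z_0$ of a function $\psi(x,z)$ on the slice $\mathcal Z$. Indeed, $\psi-|X-X_0|^2-k(t'-t)^2$ has local maxima on $\operatorname{supp}R$ that converge to $(X_0,t)$ as $k\to\infty$.

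*Step 1: a lifting property.* Let $d_i$ be the distance of the metric $\sigma_i(\cdot,t)^{-1}$ on $D_1$, and let $(x,z)\in\mathcal Z\setminus\mathcal Z_0$. We claim that
$$
\text{for each }x'\text{ near }x\text{ there is }z'\text{ with }(x',z')\in\mathcal Z\text{ and }d_2(z,z')\le d_1(x,x').\tag{5.12}
$$
We use the usual penalization argument for metric regularity. Minimize
$$(1+\epsilon)d_1(\tilde x,x')+\big(d_2(\tilde z,z)^2+\epsilon^2\big)^{1/2}$$
over $(\tilde x,\tilde z)\in\mathcal Z$. The minimum is at most $(1+\epsilon)d_1(x,x')+\epsilon$, so a minimizer is close to $(x,z)$. If $\tilde x\ne x'$, the function is smooth there, and its two partial gradients have lengths $1+\epsilon$ and less than $1$. This contradicts Theorem 5.3. So $\tilde x=x'$, and $\epsilon\to0$ gives (5.12). The same statement holds with the roles of $x$ and $z$ exchanged.

*Step 2: the isometry.* The $z$-projection of $\mathcal Z$ meets $\mathbb R^n\setminus\overline\Omega$ in a relatively open and closed set. This set lies in $\overline D$, so it is empty. Thus $\mathcal Z\subset\overline\Omega\times\overline\Omega$, and (5.12) then gives $\mathcal Z\setminus\mathcal Z_0\subset\Omega\times\Omega$.

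The set $\mathcal Z\setminus\mathcal Z_0$ is not empty. Otherwise every $\hat U(t)$ would vanish, although Lemma 3.3 provides $U(t)$ with nonzero boundary values. Its two projections are open and closed in $\Omega$, so both equal $\Omega$.

From now on $d_i$ is the inner distance of $\overline\Omega$. Let $(x,z)\in\mathcal Z\setminus\mathcal Z_0$. Let $x(s)$, $0\le s\le s_1$, be a unit speed path from $x$ that lies in $\Omega$ for $s<s_1$. Consider the set of $s$ for which some $(x(s),z')\in\mathcal Z$ has $d_2(z,z')\le s$. It is closed, and by (5.12) its maximum is $s_1$. If $x(s_1)=y\in\partial\Omega$, then necessarily $z'=y$. With the symmetric argument, we get
$$d_1(x,y)=d_2(z,y)\qquad\text{for all }y\in\partial\Omega.$$

A point is determined by its distances to the boundary points, because it lies on the normal geodesic from a nearest one. Therefore $\mathcal Z\cup\mathcal Z_0$ is the graph $\{x=\Theta(z,t)\}$ of a bijection that fixes $\partial\Omega$. The same path argument shows that $\Theta$ preserves distances. Such a map is unique, again by the boundary distances. At $t=0$ and $t=T$ it is obtained as a uniform limit.

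By the Myers–Steenrod theorem, each $\Theta(\cdot,t)$ is a smooth isometry in $\Omega$, that is, $\sigma_2=\sigma_1^\Theta$. Near $\partial\Omega$ it matches the boundary normal coordinates of the two metrics, so it is jointly smooth there for $t\in[0,T]$. Joint smoothness spreads to all of $\Omega$ through the identity $\Theta(\exp_zw)=\exp_{\Theta(z)}(D\Theta(z)w)$.

*Step 3: the order of $R$.* Extend $\Theta$ slightly across $\partial\Omega$, and put $R'V=(RV)\circ\Theta$. The kernel of $R'$ is supported on the diagonal. By [6, Theorem 5.2.3], $R'$ is a differential operator with distribution coefficients supported in $\overline\Omega$. From (5.2),
$$\partial_tR'=\mathcal A_1'R'-R'\mathcal A_2+C'.$$
Here $\mathcal A_1'$ is of MFG type and $C'$ is lower triangular of order at most one. The diffusion of $\mathcal A_1'$ agrees with $\sigma_2$ to infinite order on $\overline\Omega$, so we may take it to be $\sigma_2$.

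Define the *weight* of an entry to be its order, increased by one in position $(1,2)$ and decreased by one in position $(2,1)$. The lower order parts $B$ of both operators, and $C'$, have weight at most one. Suppose that $R'$ has weight at most $k\ge0$ on a time interval.

The terms of weight $k+2$ show that each off-diagonal symbol of $R'$ of weight $k$ is annihilated by multiplication with $p=\sigma_2\xi\cdot\xi$. So these symbols vanish.

If $k\ge1$, the diagonal terms of weight $k+1$ give $\{p,r\}=\lambda r$ for each diagonal symbol $r$ of weight $k$, with $\lambda(x,\xi)$ smooth. So $\operatorname{supp}r\cap\{\xi\ne0\}$ is invariant under the geodesic flow and lies over $\overline\Omega$. A strictly convex function prevents any geodesic from staying in $\overline\Omega$ forever. Hence $r=0$.

By descending induction, $R'$ has weight at most $0$, with off-diagonal entries of weight at most $-1$. Thus $R'$ is multiplication by a lower triangular matrix $M$, and $\hat U\circ\Theta=MU$ in $Q$.

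By Lemma 3.3, the first order jet of $U\in\mathcal K$ at any point is arbitrary. Two solutions with independent values show that $M$ is smooth up to $\Gamma$. Comparing Cauchy data gives $M=I$, $\nabla M=0$ and $D\Theta=I$ on $\Gamma$. ∎

## 6 The nonlinear MFG

### 6.1 Proof of Theorem 2.3

*Step 1: the diffusion.* Let $S$ be tame. By Proposition 3.4 and Lemma 4.1, Theorem 5.1 applies to $\mathcal A_2[S]$ and a smooth extension of $\mathcal A_1[\hat S]$. The resulting $\Theta$ depends only on $\sigma_1$ and $\sigma_2$.

Replace $\mathfrak G_1$ by $\mathfrak G_1^\Theta$, each partner by its transform, and $M$ by $\operatorname{diag}(1,J)M$. Both games now have the diffusion $\sigma=\sigma_2$. For every $U\in\mathcal K(S)$, the function $MU$ solves the first linearized system. By Lemma 3.3,
$$
\partial_tM=\mathcal A_1M-M\mathcal A_2\qquad\text{in }Q.\tag{6.1}
$$
In the notation of (3.1), the first order terms of the diagonal entries give
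$$
2\sigma\nabla M_{11}=M_{11}(b_1-b_2),\qquad2\sigma\nabla M_{22}=M_{22}(\beta_2-\beta_1).\tag{6.2}
$$

On $\Gamma$ we have $M=I$, $\nabla M_{11}=0$ and $\nabla M_{22}=\nabla J$. Also $S$ and its transformed partner have the same $v,\nabla v,m$ there. So (6.2) gives $\nabla_pH_1=\nabla_pH_2$ at these boundary values.

This holds for all tame $S$. By (3.6), it holds on an open set of $(v,p,m)$ at each point of $\Gamma$. Differentiating in $m$ gives $\beta_1=\beta_2$ on $\Gamma$, and then $\nabla J=0$ there by (6.2). Thus $\Theta$ satisfies (2.2). The replacement has therefore changed neither the Cauchy data nor the set of tame equilibria.

*Step 2: the linearized operators.* The second row of (3.1) is in divergence form, so $\mathcal A_i^\top(0,1)=0$. Transposing (6.1) gives
$$(\partial_t+\mathcal A_2^\top)(M_{21},M_{22}-1)=0.$$
This solution has zero Cauchy data. By Lemma 3.1, $M_{21}=0$ and $M_{22}=1$. Hence $\beta_1=\beta_2$ in $Q$.

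The $(2,1)$ entry of (6.1) now says that $\nabla\cdot(A_1\nabla(M_{11}u))=\nabla\cdot(A_2\nabla u)$ for all $u$. That is,
$$M_{11}A_1=A_2,\qquad A_1\nabla M_{11}=0.$$
Where $\hat m\ne0$, the matrix $A_1$ is invertible, so $\nabla M_{11}=0$. Where $\hat m=0$, we get $A_2=0$ and hence $m=0$. There $b_1=\beta_1=\beta_2=b_2$, and (6.2) again gives $\nabla M_{11}=0$. Therefore $M=I$, and
$$
\mathcal A_1[\hat S]=\mathcal A_2[S]\qquad\text{for every tame }S.\tag{6.3}
$$

*Step 3: the Hamiltonian.* Let $S(a)$ be a $C^1$ family through a tame $S$, with $a$ in a small ball. By (6.3) and the uniqueness in Lemma 4.1, $\hat S(a)-S(a)$ has zero derivative in $a$. So it equals $(\phi,\psi):=\hat S-S$, which has zero Cauchy data.

Subtract the two Hamilton–Jacobi equations and use (3.6). Near the graph of $(v,\nabla v,m)$ over $\overline\Omega\times(0,T)$, we obtain
$$
H_2(x,t,v,p,m)=H_1(x,t,v+\phi,p+\nabla\phi,m+\psi)-\partial_t\phi-\sigma:\nabla^2\phi.\tag{6.4}
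$$
Thus the invertible matrices $\nabla_p^2H_1$ and $\nabla_p^2H_2$ agree along $\hat S$ and $S$. Since $A_1=A_2$, it follows that $\psi=0$.

*Step 4: every equilibrium in $\mathcal S$ is tame.* Differentiate (6.4) in $p$, and invert in $p$ by condition 2 of Definition 2.1. For tame $S$,
$$
\hat m=m,\qquad\nabla\hat v=(\nabla_p\mathcal H_1)^{-1}\big(\nabla_p\mathcal H_2(x,t,\nabla v,m)\big),\qquad\hat v=v\text{ on }\Gamma.\tag{6.5}
$$
Since $\mathcal S$ is bounded in $C^2([0,T];C^4(\overline\Omega))$, these formulas place all tame equilibria in a single $\mathcal S_j$. That set is closed and dense, so it equals $\mathcal S$. In particular $S_0$ is tame.

*Step 5: conclusion.* Apply Step 3 at $S_0$. By (6.5), $\phi$ is smooth on $\overline Q$. The equality $\hat m_0=m_0$ at $t=0$ completes (a). Uniqueness of the partner gives (b), and (6.4) gives (c).

Along the curve of Proposition 3.4(b) we have $\hat S(a)=S(a)+(\phi,0)$ on $\overline Q$, by continuity. The two terminal conditions give
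$$G_1(x,m(x,T;a))=G_2(x,m(x,T;a))+\phi(x,T).$$
Since $\partial_am(x,T;0)>0$ on $\overline\Omega$, this proves (d). ∎

### 6.2 Proof of Corollary 2.4

If $\sigma_1=\sigma_2$, then $\Theta=\mathrm{id}$ by the uniqueness in Theorem 5.1.

If $n\ge2$, the relation $\sigma_2=\sigma_1^\Theta$ gives $D\Theta^\top D\Theta=J^{2/n}I$. This metric is flat. So $\log J$ is harmonic when $n=2$, and $J^{(n-2)/(2n)}$ is harmonic when $n\ge3$. Since $J=1$ on $\partial\Omega$, we get $J\equiv1$. Then $\Theta(\cdot,t)$ is a rigid motion that fixes $\partial\Omega$, so $\Theta=\mathrm{id}$.

The quadratic and linear terms in $p$ in Theorem 2.3(c) now give $\kappa_1=\kappa_2$ and $\nabla\phi=0$. Hence $\phi=0$, and the local assertions follow. The last assertion follows by analytic continuation in $m$ and continuity in $t$. ∎

**Remark 6.1.** Condition 3 of Definition 2.1 was used only in Lemma 3.1 and in Step 3 of Section 5.3. In Lemma 3.1 it provides the uniformity in $\gamma$. For bounded $\gamma$, the classical weight $\psi_2$ of [3] suffices.
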